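# Limits on the Threshold for Directing Bayesian Network Edges from Marginal Independence Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a threshold the recursive autonomy identification (RAI) algorithm can use in its first pass, which directs edges from marginal independence tests alone. Call the pass sound if it keeps every true edge and calls for no arrowhead against one. We show that a sound pass must detect dependence in every pair of variables with a common ancestor. We then bound the smallest mutual information of such a pair, for the worst $n$-node structure under its best parameters. For variables with at most $q$ states, $2\le q\le n$, it is $\min\{q^2/n^2,1/n\}$ up to a factor $n^{o(1)}$. For linear Gaussian networks with nonnegative coefficients, it is $\exp(-\Theta(\sqrt n))$. With arbitrary signs and large $n$, it lies between $\exp(-O(\sqrt n))$ and $\exp(-n^{1/19})$. The upper bounds hold on structures of fan-in and fan-out two. On these structures, for all parameters in the respective family, a first pass using pairwise tests of level at most $1/4$ needs $n^{2-o(1)}$ samples (fixed $q$) or superpolynomially many samples (Gaussian) to be sound with probability $1/2$. For suitable parameters, the PC algorithm learns the same structures from $O(\log n)$ samples.

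**Keywords:** Bayesian networks, constraint-based structure learning, strong faithfulness, lower bounds

## 1. Introduction

A Bayesian network describes a joint distribution by a directed acyclic graph (DAG) and one conditional distribution per node. Constraint-based algorithms recover the pattern of the DAG, that is, its Markov equivalence class, from conditional independence (CI) tests. A typical test compares an estimate of conditional mutual information (CMI) with a threshold. The order of a test is the size of its condition set.

The PC algorithm (Spirtes et al., 2000) finishes testing before it directs any edge. The RAI algorithm (Yehezkel and Lerner, 2009) directs edges after each order, beginning with order zero, and uses the directions to split the graph into autonomous sub-structures. Its authors argue that this improves stability, because the coarse structure then rests on the most reliable tests. They also observe that no default threshold suits all problems, and they tune the threshold using a likelihood-based score. Edge direction from low-order tests has also been studied by Pearl and Wermuth (1994), Textor et al. (2015) and Wienöbst and Liśkiewicz (2020). Franquesa Monés et al. (2026) interleave ancestral reasoning with testing to reduce the number of tests. The guarantees in these works assume correct test results.

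A threshold gives correct results only if the relevant dependences are stronger than it. Every DAG has faithful distributions, in which no dependence allowed by the graph vanishes (Meek, 1995; Spirtes et al., 2000). Strong faithfulness asks for a lower bound on these dependences (Zhang and Spirtes, 2003; Kalisch and Bühlmann, 2007). The PC algorithm needs such a bound only for pairs at distance one or two (Ramsey et al., 2006; Uhler et al., 2013). The work closest to ours is that of Uhler et al. (2013), who show that strong faithfulness can fail on most of the Gaussian parameter space. A bound on volume leaves open what the best parameters achieve. For marginal tests, the obvious obstruction is a node with many independent ancestors, and it only forces a mutual information of order $1/n$.

We show that much weaker marginal dependences are unavoidable, and that the first pass of RAI must detect all of them. For a fixed number of states, the worst structure forces a mutual information of $n^{-2+o(1)}$. For Gaussian networks with nonnegative coefficients, it forces $\exp(-\Theta(\sqrt n))$. Both results come with matching parameters for every DAG. With coefficients of both signs, paths may cancel or reinforce each other. A discrepancy argument still forces $\exp(-n^{1/19})$ for large $n$, although we do not determine the optimal exponent in this case. None of these bounds involves a condition set, and all our hard structures have d-separation resolution at most two.

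Section 2 gives definitions and a graph transformation. Section 3 characterizes soundness of the first pass and proves the bounds. Section 4 derives sample sizes and compares them with those of the PC algorithm. Section 5 discusses the scope of the results.

## 2. Preliminaries

Let $\mathcal G$ be a DAG with $n\ge2$ nodes, which we identify with random variables. We write $\boldsymbol{An}(X)$ for the set of ancestors of $X$, including $X$. A root is a node without parents. Mutual information $I(X;Y)$ is measured in nats. All distributions on $\mathcal G$ factorize according to $\mathcal G$.

**Definition 1 – *related nodes*:** Distinct nodes $X$ and $Y$ are related if $\boldsymbol{An}(X)\cap\boldsymbol{An}(Y)\ne\emptyset$.

The related pairs are those that are d-connected given the empty set. Unrelated nodes are independent.

**Definition 2 – *margin*:** The margin $\mu(\mathcal G,P)$ of a distribution $P$ on $\mathcal G$ is the minimum of $I(X;Y)$ over related pairs, or $\infty$ if there are none. Its supremum over $P$ is denoted by

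- $\mu_q(\mathcal G)$ for distributions with at most $q$ states per variable;
- $\mu_\pm(\mathcal G)$ for linear Gaussian networks, in which each variable is a linear combination of its parents plus independent Gaussian noise of positive variance;
- $\mu_+(\mathcal G)$ for linear Gaussian networks with nonnegative coefficients.

Faithful parameters are dense in each family (Meek, 1995; Spirtes et al., 2000), so requiring faithfulness does not change these suprema. Neither does adding isolated nodes. A Gaussian pair with correlation $\rho$ has $I=-\frac12\ln(1-\rho^2)$. Hence $I\ge\rho^2/2$, and $I\le\rho^2$ when $\rho^2\le1/2$.

The first pass of RAI consists of Stages B1 and B2 at order zero (Yehezkel and Lerner, 2009, Figure 4). It forms the undirected graph $\mathcal H$ of pairs declared dependent. All separating sets are empty at this point. The V-structure rule therefore calls for $X\to Z\leftarrow Y$ whenever $X$ and $Y$ are non-adjacent neighbors of $Z$ in $\mathcal H$.

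**Definition 3 – *sound first pass*:** The first pass is sound if every edge $Z\to X$ of $\mathcal G$ is present in $\mathcal H$ and the V-structure rule calls for no arrowhead at $Z$ on that edge.

As specified, RAI never restores a removed edge or revises a direction. An unsound pass thus either makes the output wrong or calls for both directions of one edge, a case that the specification does not cover.

**Definition 4 – *thin structure*:** A DAG is thin if each node has at most two parents, at most two children and at most three neighbors, and its skeleton has no cycle with fewer than five edges.

Two non-adjacent nodes are d-separated by the parents of one of them. A thin structure therefore has d-separation resolution at most two, meaning that each non-adjacent pair has a separating set of size at most two.

**Definition 5 – *expansion*:** The expansion $\mathcal G^*$ replaces each node $X$ of $\mathcal G$ by a directed path, the *spine* of $X$. The spine has one node for each edge entering $X$, then a *center*, also called $X$, and then one node for each edge leaving $X$. Each edge of $\mathcal G$ is redrawn between the two spine nodes assigned to it.

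**Lemma 1:** Let $\mathcal G$ have $v$ nodes and $e$ edges.

(a) $\mathcal G^*$ is thin and has $v+2e$ nodes. Its directed paths between centers correspond one-to-one to the directed paths of $\mathcal G$. If a node on the spine of $Z$ is an ancestor of the center $X$, then $Z\in\boldsymbol{An}(X)$ in $\mathcal G$.

(b) Take a linear Gaussian network on $\mathcal G^*$, scaled to unit variances. Give each edge of $\mathcal G$ a weight equal to the product of the coefficients on the corresponding path between centers. The correlation of a root center $R$ and a center $X$ is then the sum, over directed paths from $R$ to $X$ in $\mathcal G$, of the products of the weights.

**Proof:** The counts and degrees are immediate. A cycle in the skeleton uses at least three redrawn edges. No two of these share a node, so the cycle has at least six edges. A directed path that enters a spine must pass its center before leaving it, which gives the rest of (a). For (b), expand $X$ in the independent noise terms. The correlation is the coefficient of $R$, which is the stated sum. ■

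## 3. The Threshold of the First Pass

### 3.1 Soundness and the Margin

Missing a weak dependence between distant nodes may seem harmless, since the edge removed is absent from the true graph. Early edge direction makes every such miss harmful. The proof uses inclusion of neighborhoods, which also underlies the analysis of exact marginal independence graphs by Textor et al. (2015).

**Proposition 1:** If the first pass is sound, then every related pair is adjacent in $\mathcal H$. If $\mathcal H$ consists of the pairs whose exact mutual information exceeds a threshold $\tau\ge0$, then the pass is sound if and only if $\tau<\mu(\mathcal G,P)$.

**Proof:** Let $\boldsymbol{Nb}(X)$ consist of $X$ and its neighbors in $\mathcal H$. An edge $Z-X$ of $\mathcal H$ receives an arrowhead at $Z$ exactly when $\boldsymbol{Nb}(Z)\setminus\boldsymbol{Nb}(X)\ne\emptyset$. Thus soundness is equivalent to
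$$\boldsymbol{Nb}(Z)\subseteq\boldsymbol{Nb}(X)\quad\text{for every edge }Z\to X\text{ of }\mathcal G.\tag{1}$$
Assume (1), and let $R$ be a common ancestor of $X$ and $Y$. Applying (1) along a path to $Y$ gives $R\in\boldsymbol{Nb}(Y)$, so $Y\in\boldsymbol{Nb}(R)$. Applying it along a path to $X$ gives $Y\in\boldsymbol{Nb}(X)$. This proves the first claim and the necessity of $\tau<\mu(\mathcal G,P)$.

Conversely, if $0\le\tau<\mu(\mathcal G,P)$, then $\mathcal H$ is exactly the graph of related pairs. In that case (1) follows from $\boldsymbol{An}(Z)\subseteq\boldsymbol{An}(X)$. ■

### 3.2 Discrete Networks

**Proposition 2:** For $2\le q\le n$, put $h(n,q)=\min\{q^2/n^2,1/n\}$.

(a) Every $n$-node DAG has $\mu_q(\mathcal G)\ge h(n,q)/300$.

(b) There is an absolute constant $C$ such that, for all large $n$, some thin $n$-node DAG has $\mu_q(\mathcal G)\le e^{C\sqrt{\ln n}}\,h(n,q)$ for all these $q$.

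**Proof of (a):** We use a leaky version of the familiar MAX gate. Color the nodes with $1,\dots,q-1$, using each color at most $m=\lceil n/(q-1)\rceil\le3n/q$ times. Each node fires independently with probability $p=1/n$. Its value is the maximum of $0$, the values of its parents and, if it fires, its color. Thus the value is the largest color of a firing ancestor, or $0$ if no ancestor fires.

Let $X$ and $Y$ have a common ancestor of color $c$. Let $A$ and $B$ be their respective sets of ancestors of that color. Let $U_X$ be the event that no ancestor of $X$ of higher color fires, and $W_X$ the event that some node of $A$ fires. Define $U_Y$ and $W_Y$ likewise. Then $\{X=c\}=U_X\cap W_X$, and the $U$ events are independent of the $W$ events. Also, $P(U_X\cap U_Y)\ge P(U_X)P(U_Y)$, and
$$P(W_X\cap W_Y)-P(W_X)P(W_Y)=(1-p)^{|A\cup B|}\big(1-(1-p)^{|A\cap B|}\big)\ge p(1-p)^{|A\cup B|}.$$
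Put $u=P(X=c,Y=c)$ and $u_0=P(X=c)P(Y=c)$. It follows that
$$\Delta=u-u_0\ge P(U_X\cap U_Y)\,p(1-p)^{|A\cup B|}\ge p(1-p)^n\ge\frac1{4n},$$
while $u_0\le(m/n)^2$. By data processing, $I(X;Y)$ is at least the Kullback–Leibler divergence between Bernoulli distributions with means $u$ and $u_0$. Hence
$$I(X;Y)\ge\int_{u_0}^u\frac{u-x}{x(1-x)}\,dx\ge\frac{\Delta^2}{2(u_0+\Delta)}\ge\frac1{32m^2+8n}\ge\frac{h(n,q)}{300}.\qquad■$$

For (b), we need two standard properties of the mean square contingency (see Rényi, 1959),
$$\chi^2(X;Y)=\sum_{x,y}\frac{P(x,y)^2}{P(x)P(y)}-1.$$
Jensen's inequality gives $I\le\ln(1+\chi^2)\le\chi^2$.

**Lemma 2:** Let all variables have finitely many states. If $X$ and $Y$ are independent given $Z$, then $\chi^2(X;Y)\le\chi^2(X;Z)\chi^2(Z;Y)$. If $Z_1,\dots,Z_k$ are independent and $X$ has at most $q$ states, then $\sum_i\chi^2(X;Z_i)\le q-1$.

**Proof:** Let $\Pi_X$ be the orthogonal projection in $L^2(P)$ onto the mean-zero functions of $X$. Then $\chi^2(X;Y)=\operatorname{tr}(\Pi_X\Pi_Y)=\|\Pi_X\Pi_Y\|_F^2$. Conditional independence gives $\Pi_X\Pi_Y=(\Pi_X\Pi_Z)(\Pi_Z\Pi_Y)$, and the Frobenius norm is submultiplicative. For the second claim, $\sum_i\Pi_{Z_i}$ is an orthogonal projection, so $\sum_i\operatorname{tr}(\Pi_X\Pi_{Z_i})\le\operatorname{tr}\Pi_X\le q-1$. ■

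**Proof of (b):** We build many pairs that share only one of their many roots. The convexity idea is that of Behrend (1946), as used by Ruzsa and Szemerédi (1978). We add one coordinate at a time to keep the graph sparse.

For integers $m\ge2$ and $d\ge1$, let $\Gamma=\mathbb Z_{2m}^d\times\mathbb Z_{2dm^2}$. Put $\gamma_t(j)=(je_t,j^2)$, where $e_t$ is the $t$-th unit vector. For $a\in\{0,\dots,m-1\}^d$, put
$$\gamma(a)=\sum_t\gamma_t(a_t)=(a,|a|^2).$$
The DAG $\mathcal G_0$ has nodes $(t,x)$ for $-d\le t\le d$ and $x\in\Gamma$. Its edges are
$$(\sigma(t-1),x)\to(\sigma t,\;x+\sigma\gamma_t(j)),\qquad\sigma=\pm1,\quad1\le t\le d,\quad0\le j<m.$$
Its roots are the nodes $(0,x)$.

For $s\in\Gamma$ and a vector $a$, consider $X=(d,s+\gamma(a))$ and $Y=(-d,s-\gamma(a))$. They share the ancestor $(0,s)$. Any common ancestor is a root $(0,s')$ with
$$s'+\gamma(a')=s+\gamma(a),\qquad s'-\gamma(a'')=s-\gamma(a)$$
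for some $a',a''$. Then $\gamma(a')+\gamma(a'')=2\gamma(a)$. The moduli are large enough for this to hold over the integers, where it gives $|a'-a|^2+|a''-a|^2=0$. Hence $s'=s$.

Take any distribution on $\mathcal G_0^*$ with at most $q$ states per variable. Let $Z_s$ be the vector of variables on the spine of $(0,s)$. No edge enters these spines, so the $Z_s$ are independent. Represent each variable as a function of its parents and private noise. By Lemma 1, $X$ and $Y$ are functions of $Z_s$ and of two disjoint sets of noise variables outside its spine. They are therefore independent given $Z_s$.

Now choose $(s,a)$ uniformly, and put $K=m^d$. Given which node is $X$, the index $s$ is uniform over $K$ distinct values. The same holds for $Y$. By Lemma 2, the average of $\chi^2(X;Z_s)+\chi^2(Y;Z_s)$ is at most $2(q-1)/K$. Some related pair therefore satisfies
$$I(X;Y)\le\chi^2(X;Z_s)\,\chi^2(Y;Z_s)\le(q-1)^2/K^2.\tag{2}$$

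The expansion has $(2d+1+4dm)|\Gamma|\le12\cdot2^dd^2m^{d+3}$ nodes. Take $d=\lceil\sqrt{\ln n}\rceil$, and let $m$ be the largest integer for which this bound is at most $n/2$. For large $n$ we have $2\le m\le e^{\sqrt{\ln n}}$. Since $2m$ violates the bound, $n/2<96\cdot4^dd^2m^3K$. Thus $K\ge ne^{-O(\sqrt{\ln n})}$, and (2) gives the term $q^2/n^2$.

For the term $1/n$, take the expansion of a node $X$ with $k=\lfloor n/7\rfloor$ root parents $R_i$. It has $3k+1\le n/2$ nodes. Independence of the roots gives
$$\sum_iI(X;R_i)\le I(X;R_1,\dots,R_k)\le\ln q,$$
so its margin is at most $(\ln n)/k$. The disjoint union of the two expansions, padded with isolated nodes, proves (b). ■

### 3.3 Gaussian Networks

#### 3.3.1 Nonnegative Coefficients

**Proposition 3:** (a) Every $n$-node DAG has $\mu_\pm(\mathcal G)\ge\mu_+(\mathcal G)\ge\frac12e^{-8\sqrt n}$.

(b) For all large $n$, some thin $n$-node DAG has $\mu_+(\mathcal G)\le e^{-\sqrt n/5}$.

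**Proof of (a):** Put $r=\sqrt n$. List the parents $P_1,\dots,P_k$ of each non-root node $V$ so that $P_1$ has the most ancestors. Define
$$d_j=\Big|\boldsymbol{An}(P_j)\setminus\bigcup_{i<j}\boldsymbol{An}(P_i)\Big|\quad(j\ge2),\qquad\delta_V=\sum_{j\ge2}d_j.$$
Give $P_1\to V$ the coefficient $r/(r+\delta_V)$. For $j\ge2$, give $P_j\to V$ the coefficient $d_j/(r+\delta_V)$. These coefficients sum to one. By the choice of $P_1$, every parent satisfies
$$\delta_V\le|\boldsymbol{An}(V)|-|\boldsymbol{An}(P_j)|.\tag{3}$$

Let $R$ be a root ancestor of $X$. Walk backward from $X$, always to the first listed parent that has $R$ as an ancestor. This gives a path $R=V_1\to\dots\to V_\ell=X$. Suppose that $V_i$ is the $j$-th parent of $V_{i+1}$, with $j\ge2$. None of $V_1,\dots,V_i$ is an ancestor of an earlier parent, since otherwise $R$ would be one too. Hence $d_j\ge i$. In all cases, the coefficient of $V_i\to V_{i+1}$ is at least
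$$\min\{1,i/r\}\,e^{-\delta_{V_{i+1}}/r}.$$
By (3), the $\delta$ values along the path sum to at most $n=r^2$. Also,
$$\prod_{i\ge1}\min\{1,i/r\}=\lfloor r\rfloor!\big/r^{\lfloor r\rfloor}\ge e^{-r}.$$
The product of the coefficients on the path is therefore at least $e^{-2r}$.

Give the roots variance one and all other noise terms variance $\eta$. At $\eta=0$, each variable is a convex combination of roots, so its variance lies in $(0,1]$. Related nodes share a root ancestor, so their correlation is at least $e^{-4r}$. Letting $\eta$ decrease to zero proves (a). ■

**Proof of (b):** Let $\mathcal G_0$ have nodes $X_{ij}$ for $0\le i\le j\le m$. For $i<j$, the parents of $X_{ij}$ are $X_{i,j-1}$ and $X_{i+1,j}$. Take a network on $\mathcal G_0^*$ with nonnegative coefficients, scaled to unit variances. With the weights of Lemma 1,
$$X_{ij}=a_{ij}X_{i,j-1}+b_{ij}X_{i+1,j}+\xi_{ij},$$
where $\xi_{ij}$ is a nonnegative combination of noise terms. All covariances among the three terms are nonnegative. Hence $a_{ij}^2+b_{ij}^2\le1$, and so $a_{ij}b_{ij}\le1/2$.

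For $i<m$, there is a unique directed path from the root $X_{ii}$ to $X_{im}$, and their correlation is $\prod_{j>i}a_{ij}$. Similarly, for $j>0$, the correlation of $X_{jj}$ and $X_{0j}$ is $\prod_{i<j}b_{ij}$. The product of these $2m$ correlations is at most $2^{-m(m+1)/2}$, so one of them satisfies $\rho^2\le2^{-(m+1)/2}$.

The expansion has at most $\frac52(m+1)^2$ nodes. Take $m+1=\lfloor\sqrt{2n/5}\rfloor$, and note that $\frac12\sqrt{2/5}\,\ln2>1/5$. ■

#### 3.3.2 Coefficients of Arbitrary Sign

The inequality $a_{ij}^2+b_{ij}^2\le1$ can fail when signs are allowed, so a different argument is needed.

**Proposition 4:** For all large $n$, some thin $n$-node DAG has $\mu_\pm(\mathcal G)\le\exp(-n^{1/19})$.

We build the graph from small gadgets. Lemma 3 shows that the logarithms of the path sums in a gadget cannot be written as an input term plus an output term. Lemma 4 supplies a wiring under which these defects cannot cancel along all routes at once.

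A *gadget* has inputs $I_0,I_1,I_2$, outputs $O_0,O_1,O_2$ and inner nodes $H_1,H_2$. For $h=1,2$, it has the edges
$$I_0\to H_h,\qquad I_h\to H_h,\qquad H_h\to O_0,\qquad H_h\to O_h.$$
It also has the edges $I_1\to O_2$ and $I_2\to O_1$, so every input reaches every output. Given real edge weights, let $K(i,j)$ be the sum of the weights of the paths from $I_i$ to $O_j$. Let $\omega$ be a primitive cube root of unity.

**Lemma 3:** Suppose that all $K(i,j)$ are nonzero, and expand
$$\ln|K(i,j)|=\sum_{k,l=0}^2z^{kl}\omega^{ki+lj}.$$
Then $\sum_{k,l\in\{1,2\}}|z^{kl}|^2\ge1/220$. The same holds for the transpose of $K$.

**Proof:** The path $I_0\to H_h\to O_0$ has weight $K(0,h)K(h,0)/K(h,h)$. The weights of these two paths sum to $K(0,0)$. Hence the numbers
$$\theta_h=\frac{K(0,h)K(h,0)}{K(h,h)K(0,0)}$$
satisfy $\theta_1+\theta_2=1$. Suppose that both $|\theta_h|$ lie in $(2/3,3/2)$. Then $|\theta_1+\theta_2|$ exceeds $4/3$ if the signs agree, and is below $5/6$ otherwise. Both are impossible, so $\big|\ln|\theta_h|\big|\ge\ln(3/2)$ for some $h$. On the other hand,
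$$\ln|\theta_h|=-\sum_{k,l\in\{1,2\}}z^{kl}(1-\omega^{kh})(1-\omega^{lh}),$$
where each of the four multipliers has modulus $3$. By the Cauchy–Schwarz inequality, the sum of squares is at least $\ln^2(3/2)/36>1/220$. Transposition only exchanges $k$ and $l$. ■

For an integer $T$, put $D=\lceil200\,T\ln T\rceil$ and $[D]=\{0,\dots,D-1\}$. Complex functions on $[D]$ carry the norm $\|f\|^2=\frac1D\sum_a|f(a)|^2$.

**Lemma 4:** Let $T$ be sufficiently large. Consider at most $T^8$ sequences $(\varphi_0,\dots,\varphi_T)$ of functions from $[D]$ to the unit circle. There are surjections $\alpha_1,\dots,\alpha_T:[D]\to\{0,1,2\}$ such that, for each sequence and all $c\in\mathbb C^{2T}$,
$$\|QMc\|\ge|c|/2,\qquad\text{where}\quad Mc=\sum_{t=1}^T\sum_{k=1}^2c_{tk}\,\varphi_t\,\omega^{k\alpha_t}.$$
Here $Q$ projects onto the orthogonal complement of $U=\operatorname{span}\{\varphi_0,\dots,\varphi_T\}$.

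**Proof:** Choose all $\alpha_t(a)$ independently and uniformly, and fix a sequence. We use the matrix Chernoff bound (Tropp, 2012). It states that if independent positive semidefinite $m\times m$ matrices have norms at most $L$ and their sum has expectation equal to the identity, then the least eigenvalue of the sum is at most $1/2$ with probability at most $me^{-1/(8L)}$.

The matrix $M^*M$ has expectation equal to the identity. It is a sum over $a\in[D]$ of independent rank-one positive semidefinite matrices of norm $2T/D$. Thus $\|Mc\|^2\ge|c|^2/2$ for all $c$, except with probability at most $2Te^{-D/(16T)}\le2T^{-11}$.

Next, fix unit vectors $c$ and $f\in U$. The quantity $\operatorname{Re}\langle Mc,f\rangle$ is a sum of independent mean-zero terms indexed by $(t,a)$. The term $(t,a)$ has modulus at most $(|c_{t1}|+|c_{t2}|)|f(a)|/D$, and the squares of these bounds sum to at most $2/D$. Hoeffding's inequality gives
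$$P\big(\operatorname{Re}\langle Mc,f\rangle\ge1/4\big)\le e^{-D/64}.$$
The two unit spheres have $1/4$-nets of sizes at most $9^{4T}$ and $9^{2T+2}$. The operator norm of $M-QM$ is the supremum of $\operatorname{Re}\langle Mc,f\rangle$ over the spheres, which is at most twice the maximum over the nets. So $\|M-QM\|\le1/2$, except with probability at most $9^{6T+2}e^{-D/64}=o(T^{-8})$.

When both events hold, $\|QMc\|^2\ge(\frac12-\frac14)|c|^2$. Some $\alpha_t$ fails to be surjective with probability at most $3T(2/3)^D$. A union bound completes the proof. ■

**Proof of Proposition 4:** The layout is an alternation product (Hesse, 2003; Abboud and Bodwin, 2017), with a shared coordinate as in Lu et al. (2022). The mean-square Fourier argument follows the approach to discrepancy of Roth (1964). Discrepancy along systems of unique paths is studied by Bodwin et al. (2024).

*The graph.* Let $\Gamma=\mathbb Z_{(T+1)D}^2\times\mathbb Z_{(T+1)D^2}$. For $c\in[D]$, put $u(c)=(c,0,c^2)$ and $v(c)=(0,c,c^2)$. Let $\gamma_t=u$ for even $t$ and $\gamma_t=v$ for odd $t$. Each character $\zeta$ of $\Gamma$ defines two sequences,
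$$\varphi_t(a)=\zeta(u(a))^{\lceil t/2\rceil},\qquad\psi_t(b)=\zeta(v(b))^{\lfloor t/2\rfloor}\qquad(0\le t\le T).$$
For large $T$ there are at most $2|\Gamma|\le T^8$ such sequences. Fix maps $\alpha_t$ satisfying Lemma 4 for all of them.

The DAG $\mathcal G_0$ has a *site* $(t,x)$ for each $0\le t\le T+1$ and $x\in\Gamma$. Sites with $t=0$ or $t=T+1$ are single nodes, and all other sites are gadgets. For each $0\le t\le T$, $x\in\Gamma$ and label $c\in[D]$, add an edge, called a *link*, from site $(t,x)$ to site $(t+1,x+\gamma_t(c))$. At a gadget in layer $t$, an entering link with label $c$ uses input $\alpha_t(c)$, and a leaving link with label $c$ uses output $\alpha_t(c)$. The expansion $\mathcal G_0^*$ has $O(TD|\Gamma|)=O(T^9\ln^5T)$ nodes.

*Routes.* The route $(x,a,b)$ starts at the root $(0,x)$. It uses the label $c_t=a$ at even steps and $c_t=b$ at odd steps. It visits the sites $(t,x+\pi_t)$, where
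$$\pi_t=\lceil t/2\rceil u(a)+\lfloor t/2\rfloor v(b).$$
Suppose that a directed path with labels $c'_t$ has the same two ends. Then the two label sequences have equal sums over even $t$, equal sums over odd $t$, and equal sums of squares. The moduli are large enough for these equalities to hold over the integers, where they imply $\sum_t(c'_t-c_t)^2=0$. All directed paths between the ends of a route therefore use the same links.

Take any linear Gaussian network on $\mathcal G_0^*$, scaled to unit variances. By Lemma 1, the correlation $\rho(x,a,b)$ between the ends of a route is the product of $T+1$ link weights and $T$ gadget entries $K(i,j)$. If any of these correlations is zero, the margin is zero. Otherwise all link weights and gadget entries are nonzero, because the $\alpha_t$ are surjective and so each of them occurs in some route. Then $F=\ln|\rho|$ satisfies
$$F(x,a,b)=\sum_{t=0}^Tf_t(x+\pi_t,c_t)+\sum_{t=1}^T\sum_{k,l=0}^2z_t^{kl}(x+\pi_t)\,\omega^{k\alpha_t(a)+l\alpha_t(b)}.\tag{4}$$
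Here $f_t$ is the logarithm of the absolute link weight. The $z_t^{kl}(y)$ are the coefficients of Lemma 3 for the gadget $(t,y)$, with $K$ transposed when $t$ is even.

*The mean square.* Take Fourier transforms in $x$, writing $\hat g(\zeta)=\mathbb E_x\,g(x)\overline{\zeta(x)}$. A shift by $\pi_t$ multiplies the transform by $\zeta(\pi_t)=\varphi_t(a)\psi_t(b)$. Fix $\zeta$, and let $Q,M$ and $Q',M'$ be the operators of Lemma 4 for $(\varphi_t)$ and $(\psi_t)$, respectively.

Consider the transform of (4) as a function of $(a,b)$. Each link term with even $t$, and each gadget term with $l=0$, is a function of $a$ times $\psi_t(b)$. Each link term with odd $t$, and each gadget term with $k=0$, is $\varphi_t(a)$ times a function of $b$. The orthogonal projection $Q\otimes Q'$ annihilates all of these, leaving
$$(Q\otimes Q')\hat F(\zeta,\cdot,\cdot)=\sum_{t=1}^T\sum_{k,l\in\{1,2\}}\hat z_t^{kl}(\zeta)\;Q(\varphi_t\omega^{k\alpha_t})\otimes Q'(\psi_t\omega^{l\alpha_t}).$$
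The right side is $QM\otimes Q'M'$ applied to the array with entry $\hat z_t^{kl}(\zeta)$ at position $((t,k),(t,l))$ and zeros elsewhere. By Lemma 4, the least singular value of this operator is at least $1/4$. Hence
$$\mathbb E_{a,b}|\hat F(\zeta,a,b)|^2\ge\frac1{16}\sum_{t=1}^T\sum_{k,l\in\{1,2\}}|\hat z_t^{kl}(\zeta)|^2.$$
Summing over $\zeta$, and using Parseval's identity and Lemma 3, gives
$$\mathbb E_{x,a,b}F^2\ge\frac1{16}\sum_{t=1}^T\mathbb E_y\sum_{k,l\in\{1,2\}}|z_t^{kl}(y)|^2\ge\frac T{3520}.$$
Since $F\le0$, some route has $F\le-\sqrt T/60$. Its ends are related, and for large $T$ their mutual information is at most $e^{-\sqrt T/30}$. Finally, $n$ nodes allow $T=\Omega(n^{1/9}/\ln^{5/9}n)$, and then $\sqrt T/30\ge n^{1/19}$ for large $n$. ■

## 4. Sample Size and Comparison with the PC Algorithm

### 4.1 Samples Required by the First Pass

The next bound applies to any pairwise test, whether it uses CMI, $\chi^2$ or another statistic.

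**Proposition 5:** Suppose that each pair is tested using $N$ independent observations of that pair. Suppose also that each test has level at most $\alpha$, that is, it declares dependence with probability at most $\alpha$ under the product of the two marginals. Then the first pass is sound with probability at most $\alpha+\sqrt{N\mu(\mathcal G,P)/2}$.

**Proof:** Let $X,Y$ attain the margin. By Proposition 1, soundness requires declaring them dependent. The Kullback–Leibler divergence between their $N$-sample distribution and its version with independent marginals is $N\,I(X;Y)$. By Pinsker's inequality, the probability of declaring dependence differs by at most $\sqrt{N\,I(X;Y)/2}$ between the two distributions. ■

In particular, soundness with probability $1/2$ at level $\alpha\le1/4$ requires $N\ge1/(8\mu(\mathcal G,P))$. Choosing the threshold on an independent validation set does not avoid this bound, provided that the chosen tests keep their level.

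### 4.2 Samples Sufficient for the PC Algorithm

The following proposition shows that our structures are not inherently hard to learn. It verifies a form of restricted strong faithfulness (Uhler et al., 2013) for weakly coupled networks.

**Proposition 6:** There are absolute constants $\tau,C>0$ with the following property. Every thin $n$-node DAG carries a binary network and a Gaussian network with nonnegative coefficients for which the PC algorithm, comparing plug-in CMI estimates with $\tau$, returns the correct pattern with probability at least $1-\delta$ from $N\ge C\ln(n/\delta)$ samples.

**Proof:** Fix a small $\varepsilon>0$. All constants implied below are absolute. In the binary network, the values are $\pm1$. Each node independently selects at most one parent, each with probability $\varepsilon$, and copies it. If it selects none, it draws a fair sign.

Fix a set $U$ of at most four nodes, and follow the selected edges backward from $U$. Three or more edges are reached with probability $O(\varepsilon^3)$. The expectation of a product of variables is the probability that each freshly drawn sign is inherited by an even number of them. Odd moments therefore vanish. Up to $O(\varepsilon^3)$, the moment $m_{XY}=\mathbb E[XY]$ equals

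- $\varepsilon$, if $X$ and $Y$ are adjacent;
- $\varepsilon^2$, if they are joined by a two-edge path whose middle node is not a collider;
- $0$, otherwise.

Thinness ensures that at most one path of length at most two joins any pair. For four nodes $W,X,Y,Z$, two selected edges can pair them off only by forming a perfect matching. Thus
$$\mathbb E[WXYZ]=m_{WX}m_{YZ}+m_{WY}m_{XZ}+m_{WZ}m_{XY}+O(\varepsilon^3).$$

Write $2^{|U|}P(x_U)=\sum_{A\subseteq U}\mathbb E\big[\prod_{V\in A}V\big]\prod_{V\in A}x_V$, and expand the logarithm to second order. The four-variable terms cancel, leaving
$$\ln P(x_U)=\text{const}+\sum_{\{X,Y\}\subseteq U}J_{XY}\,x_Xx_Y+O(\varepsilon^3),\qquad J_{XY}=m_{XY}-\sum_{Z\in U\setminus\{X,Y\}}m_{XZ}m_{ZY}.$$
Take $U=\{X,Y\}\cup\boldsymbol S$ with $|\boldsymbol S|\le2$. For every value of $\boldsymbol S$, the conditional log odds ratio of $X$ and $Y$ is $4J_{XY}+O(\varepsilon^3)$, and the four conditional cell probabilities are $\frac14+O(\varepsilon)$. The conditional covariance is therefore $(1+O(\varepsilon))J_{XY}+O(\varepsilon^3)$. By Pinsker's inequality, the CMI is at least half of its mean square.

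In the Gaussian network, take all coefficients equal to $\varepsilon$ and all noise variances equal to one. The covariance matrix is $(\mathrm{Id}-\varepsilon B)^{-1}(\mathrm{Id}-\varepsilon B)^{-\top}$, where the adjacency matrix $B$ has norm at most two. Its off-diagonal entries have the expansions listed above, and its diagonal entries are $1+O(\varepsilon^2)$. By the Schur complement formula, the partial correlation is again $(1+O(\varepsilon))J_{XY}+O(\varepsilon^3)$.

For a sufficiently small absolute $\varepsilon$, both networks thus have CMI at least $\varepsilon^4/4$ in the following two cases.

1. $X$ and $Y$ are adjacent. Here $J_{XY}=\varepsilon+O(\varepsilon^2)$.
2. $X$ and $Y$ have a common neighbor that is either a non-collider outside $\boldsymbol S$ or a collider in $\boldsymbol S$. Here $J_{XY}=\pm\varepsilon^2+O(\varepsilon^3)$.

Put $\tau=\varepsilon^4/8$. Each CMI of order at most two is a uniformly continuous function of at most 16 cell probabilities, or of a covariance matrix of size at most four near the identity. Apply Hoeffding's or Bernstein's inequality, respectively, and a union bound over the $O(n^4)$ sets $U$. With $N\ge C\ln(n/\delta)$, all these CMIs are estimated with error below $\tau$, with probability at least $1-\delta$.

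On this event, Case 1 preserves every true edge. Every other edge is removed by order two, since the parents of one endpoint separate the pair. Each node then has at most three neighbors, so testing stops. By Case 2, a recorded separating set contains the common neighbor exactly when that neighbor is a non-collider. The skeleton and V-structures are therefore correct, and so is the pattern. ■

Table 1 combines Propositions 2–6.

| Family | Margin, for all parameters | Samples for a sound first pass, for all parameters | Samples for PC, for suitable parameters |
|---|---|---|---|
| Discrete, fixed $q$ | $\le n^{-2+o(1)}$ | $\ge n^{2-o(1)}$ | $O(\log n)$ |
| Gaussian, nonnegative coefficients | $\le e^{-\sqrt n/5}$ | $\ge\frac18e^{\sqrt n/5}$ | $O(\log n)$ |
| Gaussian, arbitrary signs | $\le\exp(-n^{1/19})$ | $\ge\frac18\exp(n^{1/19})$ | $O(\log n)$ |

Table 1: Bounds on the thin structures of Propositions 2, 3 and 4, respectively, for large $n$. Sample sizes refer to success probability $1/2$ and, for the first pass, to pairwise tests of level at most $1/4$.

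## 5. Discussion

Marginal tests are free of the curse of dimensionality, but directing edges from them requires detecting dependence between every two nodes with a common ancestor. On some structures of resolution at most two, no choice of parameters makes all these dependences strong. The resulting limit on the threshold is tight up to a factor $n^{o(1)}$ for discrete networks with at most $n$ states per variable. It is tight up to the constant in the exponent for Gaussian networks with nonnegative coefficients.

These are asymptotic results for worst-case structures, and they do not contradict the benchmark results of Yehezkel and Lerner (2009). They concern the V-structure rule at order zero, in RAI or in any other algorithm that uses it. We make no claim about the final output of variants that discard conflicting arrowheads, confirm colliders by further tests, or revise directions later. Our bounds show that tuning the threshold cannot replace such safeguards.

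Two questions remain open. For Gaussian networks with arbitrary signs, we have only placed the power of $n$ in the exponent between $1/19$ and $1/2$. For a fixed number of states, we do not know whether the factor $e^{O(\sqrt{\ln n})}$ in Proposition 2 can be removed.

## References

A. Abboud and G. Bodwin. The 4/3 additive spanner exponent is tight. *Journal of the ACM*, 64(4), 2017.

F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences*, 32:331–332, 1946.

G. Bodwin, C. Deng, J. Gao, G. Hoppenworth, J. Upadhyay, and C. Wang. The discrepancy of shortest paths. In *Proceedings of ICALP*, 2024.

M. Franquesa Monés, J. Zhang, and C. Uhler. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844, 2026.

W. Hesse. Directed graphs requiring large numbers of shortcuts. In *Proceedings of SODA*, 2003.

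M. Kalisch and P. Bühlmann. Estimating high-dimensional directed acyclic graphs with the PC-algorithm. *Journal of Machine Learning Research*, 8:613–636, 2007.

K. Lu, V. Vassilevska Williams, N. Wein, and Z. Xu. Better lower bounds for shortcut sets and additive spanners via an improved alternation product. In *Proceedings of SODA*, 2022. arXiv:2110.15809.

C. Meek. Strong completeness and faithfulness in Bayesian networks. In *Proceedings of UAI*, 1995.

J. Pearl and N. Wermuth. When can association graphs admit a causal interpretation? In *Selecting Models from Data: Artificial Intelligence and Statistics IV*. Springer, 1994.

J. Ramsey, J. Zhang, and P. Spirtes. Adjacency-faithfulness and conservative causal inference. In *Proceedings of UAI*, 2006.

A. Rényi. On measures of dependence. *Acta Mathematica Academiae Scientiarum Hungaricae*, 10:441–451, 1959.

K. F. Roth. Remark concerning integer sequences. *Acta Arithmetica*, 9:257–260, 1964.

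I. Z. Ruzsa and E. Szemerédi. Triple systems with no six points carrying three triangles. In *Combinatorics (Keszthely, 1976)*. North-Holland, 1978.

P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*. MIT Press, 2nd edition, 2000.

J. Textor, A. Idelberger, and M. Liśkiewicz. Learning from pairwise marginal independencies. In *Proceedings of UAI*, 2015.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434, 2012.

C. Uhler, G. Raskutti, P. Bühlmann, and B. Yu. Geometry of the faithfulness assumption in causal inference. *Annals of Statistics*, 41:436–463, 2013.

M. Wienöbst and M. Liśkiewicz. Recovering causal structures from low-order conditional independencies. In *Proceedings of AAAI*, 2020.

R. Yehezkel and B. Lerner. Bayesian network structure learning by recursive autonomy identification. *Journal of Machine Learning Research*, 10:1527–1570, 2009.

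J. Zhang and P. Spirtes. Strong faithfulness and uniform consistency in causal inference. In *Proceedings of UAI*, 2003.
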